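\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb,amsmath}

\begin{document}

\title{Approximate Maximin Shares for Any Number of Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the division of indivisible goods among $k$ groups of agents with additive utilities, where each group shares one bundle. For $k=2$, Suksompong determined the group sizes for which every agent can be guaranteed a positive fraction of her maximin share. We extend this characterization to every $k$: a positive fraction can be guaranteed if and only if the complete $k$-partite graph whose vertex classes are the groups is $k$-choosable. With $N$ agents in total, the fraction is then at least $1/(2N-k)$, which is tight up to a factor of three for $k$ couples. For one group of $n$ agents and $k-1$ single agents, we show that the best fraction is $\Theta(\min\{1,k^2/\sqrt n\})$, uniformly in $n$ and $k$. We also obtain exact ratios for two groups. Together with known results, these settle all pairs of group sizes except $(n,1)$ with $10\le n\le 13$.
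\end{abstract}

\section{Introduction}

When indivisible goods are divided among families or departments, each bundle has to satisfy several people who may disagree about its value. A natural benchmark for each of them is her \emph{maximin share} \cite{Budish}, the utility that she can secure by forming one bundle per recipient and keeping the worst one. If the recipients are individuals, a constant fraction of this share can always be guaranteed, although the full share cannot \cite{PW}.

Suksompong \cite{Suk} introduced the corresponding problem for groups. Write $\alpha(n_1,\dots,n_k)$ for the best fraction that can be guaranteed to groups of sizes $n_1,\dots,n_k$. His main result is that, for $n_1\ge n_2$, the ratio $\alpha(n_1,n_2)$ is positive exactly when $n_2=1$ or $(n_1,n_2)\in\{(2,2),(3,2)\}$. For $k$ groups and $n\ge2$, he proved that $\alpha(n,1,\dots,1)\ge 2/(n+2k-3)$, and he gave a family of sizes with ratio zero. He asked for the exact ratios for two groups, whether groups of sizes one and two always admit a positive ratio, and whether the dependence on $k$ in his bound is necessary.

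Later work on groups has mostly considered other guarantees, such as fairness for a fraction of each group \cite{SS}, ordinal maximin shares \cite{MS}, and envy-freeness up to one good (EF1) \cite{KSV}. Two developments bear directly on $\alpha$. First, EF1 allocations are now known to exist for two couples \cite{Bu,GY} and, more generally, for two groups with at most five agents in total \cite{AJ}. For two groups, EF1 implies half of the maximin share \cite{SS}, so with the upper bounds of \cite{Suk} one gets $\alpha(2,2)=\alpha(3,2)=1/2$.

Second, Zhou \cite[Theorem 8.1]{Zhou} determined the optimal ratio for online allocation to two arriving agents whose utilities come from a known list of at least $29$ types. There the first bundle must satisfy the first agent and leave enough for every type. Regarding our $n+1$ agents as the types, his guarantee applies to groups of sizes $(n,1)$ with $n\ge28$, and it is tight for them. Both developments concern only two groups.

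\subsection{Our Results}

Utilities are additive throughout. Our main results, in Section~\ref{sec:several}, hold for every number $k\ge2$ of groups.

We show that $\alpha(n_1,\dots,n_k)>0$ if and only if the complete multipartite graph $K_{n_1,\dots,n_k}$ is $k$-choosable. In that case the ratio is at least $1/(2N-k)$, where $N=\sum_i n_i$ (Theorem~\ref{thm:char}). Known theorems on list coloring then give a positive ratio whenever $N\le 2k+1$, and an explicit answer when $N=2k+2$. In particular, groups of sizes one and two always admit a positive ratio. For $k$ couples, the ratio lies between $1/(3k)$ and $1/k$.

We also prove that $\alpha(n,1,\dots,1)=\Theta(\min\{1,k^2/\sqrt n\})$ with absolute constants (Theorem~\ref{thm:singles}). The ratio thus depends on $k$ in the opposite direction from the earlier guarantee: additional single agents make the problem easier, and a constant ratio is possible as soon as $k\ge n^{1/4}$.

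Section~\ref{sec:two} treats two groups. We determine $\alpha(n,1)$ for all $n$ other than $10,11,12,13$, for which we obtain only bounds. The new range is $2\le n\le27$; for $n\ge28$ the formula is Zhou's. Table~\ref{tab} collects the resulting values.

\section{Preliminaries}

Let $G$ be a finite set of goods. There are $k\ge2$ nonempty groups, and each agent has a nonnegative additive utility function $u$ on $G$. An allocation is a partition of $G$ into one bundle per group. The \emph{maximin share} of an agent is the maximum of $\min_i u(G_i)$ over all partitions $(G_1,\dots,G_k)$ of $G$. We define $\alpha(n_1,\dots,n_k)$ as the supremum of all $\alpha\in[0,1]$ such that every instance with these group sizes has an allocation giving each agent at least $\alpha$ times her maximin share. Enlarging a group cannot increase this ratio.

To prove a guarantee of $1/s$, we always normalize as follows. We may assume that all shares are positive, since an agent with share zero can be given the utility function of an agent with positive share, and there is nothing to prove if no such agent exists. We scale each share to $s$. We then lower utilities so that each agent has a partition of $G$ into $k$ sets of value exactly $s$, which we call her \emph{parts}. It suffices to \emph{satisfy} every agent, that is, to give her utility at least $1$. A good is \emph{large} for an agent if it is worth at least $1$ to her, and \emph{small} otherwise.

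We use the standard bag-filling argument (see, e.g., \cite{Ghodsi}).

\begin{lemma}\label{lem:bag}
Suppose that $h$ agents each value every good in a set $Z$ at most $1$, and value $Z$ at least $2h-1$. Then they can be satisfied by disjoint subsets of $Z$.
\end{lemma}

\begin{proof}
Add goods to a bag until it satisfies some remaining agent, give it to her, and repeat. Each bag is worth less than $2$ to every remaining agent, so the goods do not run out. \qed
\end{proof}

Besides the classical theorems of Brooks, Dirac, and Erd\H{o}s--Ko--Rado, we need the following result.

\begin{lemma}[\cite{AK,FT}]\label{lem:seq}
Let $\ell\ge4$ and $d\ge 3$. If any two sequences in $\mathcal F\subseteq\{1,\dots,\ell\}^d$ agree in at least three positions, then $|\mathcal F|\le\ell^{d-3}$.
\end{lemma}

\section{Two Groups of Agents}\label{sec:two}

In this section the first group consists of $n$ \emph{members}, and the second consists of a single agent with utility function $v$. For $n\ge6$, define $t\ge2$ and $j\ge1$ by
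\[
\binom{2t}{2}\le n<\binom{2t+2}{2},\qquad j=\binom{2t+2}{2}-n,
\]
and set
\[
s(n)=t+\delta,\qquad\text{where}\quad
\delta=\begin{cases}1/(j+1)&\text{if }j\le t+1,\\ 0&\text{otherwise.}\end{cases}
\]
The quantity $1/s(n)$ is the expression in Zhou's theorem \cite{Zhou} for $n+1$ types.

\begin{theorem}\label{thm:two}
We have $\alpha(2,1)=2/3$, and $\alpha(n,1)=1/2$ for $3\le n\le5$. For $n\ge6$ we have $\alpha(n,1)\le1/s(n)$, with equality if $n\notin\{10,11,12,13\}$.
\end{theorem}

\begin{table}
\centering
\begin{tabular}{|c|c|c|}
\hline
\textbf{Group sizes}&\textbf{Ratio}&\textbf{Source}\\ \hline
$(1,1)$&$1$&cut and choose\\ \hline
$(2,1)$&$2/3$&Theorem~\ref{thm:two}\\ \hline
$(n,1)$, $3\le n\le9$&$1/2$&Theorem~\ref{thm:two}\\ \hline
$(n,1)$, $10\le n\le13$&between $2/5$ and $1/s(n)$&Theorem~\ref{thm:two}\\ \hline
$(n,1)$, $14\le n\le27$&$1/s(n)$&Theorem~\ref{thm:two}\\ \hline
$(n,1)$, $n\ge28$&$1/s(n)$&\cite{Zhou}; also Theorem~\ref{thm:two}\\ \hline
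$(2,2)$, $(3,2)$&$1/2$&\cite{AJ,Bu,GY,Suk}\\ \hline
all other $n_1\ge n_2$&$0$&\cite{Suk}\\ \hline
\end{tabular}
\vspace{3mm}
\caption{The ratio $\alpha(n_1,n_2)$ for additive utilities.}\label{tab}
\end{table}

The bound $\alpha(2,1)\ge2/3$ is proved in \cite{Suk}. The other assertions of Theorem~\ref{thm:two} follow from Section~\ref{sec:upper} and Propositions~\ref{prop:small} and~\ref{prop:large}.

\subsection{Upper Bounds}\label{sec:upper}

For $n=2$, let $v=(2,2,1,1)$, and let the members have utilities $(3,1,1,1)$ and $(1,3,1,1)$. All shares equal $3$. To get more than $2$, the single agent needs at least two goods, including one of the first two. Some member then gets at most $2$.

For $n=3$, let $v=(1,1,1,1)$, and let the members have utilities $(2,1,0,1)$, $(0,2,1,1)$, and $(1,0,2,1)$. All shares equal $2$, and removing any two goods leaves some member with at most $1$. Hence $\alpha(n,1)\le1/2$ for $n\ge3$.

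For $n\ge6$ we use a graph on the goods. For each edge there is a member who values its two ends at $1$ and all other goods at $0$. If all members get positive utility, then the single agent gets an independent set. As in \cite{Suk}, the complete graph on $2t$ goods of $v$-value $1$ gives $\alpha(n,1)\le1/t$.

If $j\le t+1$, take instead two sets of $t+1$ goods. The first has one good of $v$-value $\delta$, the second has $j$ goods of $v$-value $1-\delta$, and all other goods have $v$-value $1$. Both sets are worth $t+\delta$. Join all pairs of goods, except that the special good of the first set is not joined to the $j$ special goods of the second. This graph has $n$ edges, and every independent set is worth at most $1$. Hence $\alpha(n,1)\le1/(t+\delta)$.

\subsection{Merging Goods}

Fix $s\ge2$, let $t=\lfloor s\rfloor$, and normalize. Let $P$ and $Q$ be the parts of the single agent. A member \emph{objects} to a set $S$ if she values $G\setminus S$ at less than $1$. A set is \emph{acceptable} if no member objects to it. We seek an acceptable set $S$ with $v(S)\ge1$.

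Every member has one of three types, and we assign her \emph{anchors} accordingly.
\begin{itemize}
\item Type 2: she has at least two large goods. We fix two of them as her anchors.
\item Type 1: she has exactly one large good, which is her anchor, and her small goods are worth at least $s$ in total.
\item Type 0: she has no large good and no anchor, and she values $G$ at least $s+2$.
\end{itemize}
Let $H$ be the simple graph on $G$ whose edges are the anchor pairs of the members of type 2. Call a good a \emph{center} if it is the anchor of a member of type 1.

Suppose that we merge two nonadjacent non-centers into one good, adding their utilities. Every member still has one of the three types. Indeed, the anchors of a member of type 2 remain distinct, and a member of type 1 keeps her type or gains a second large good. If a member of type 0 gains a large good, it is worth less than $2$, so she becomes of type 1. A solution of the merged instance is also a solution of the original one.

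If we merge for as long as possible, the non-centers end up forming one clique. If we merge only within $P$ and within $Q$, they end up forming two disjoint cliques (possibly empty), and the parts $P,Q$ are preserved.

\begin{lemma}\label{lem:obj}
A member objects only to sets that contain all her anchors. If a member of type 0 or 1 objects to $S$ and $S'$, then $|S|\ge t+1$ and $|S\cap S'|\ge t$; for type 0, moreover, $|S|\ge t+2$. In particular, every independent set of at most $t$ goods is acceptable.
\end{lemma}

\begin{proof}
The first assertion holds because anchors are large. For type 1, the small goods in $S$ are worth more than $s-1$, and those in $S\cap S'$ are worth more than $s-2$. So there are at least $t$ and $t-1$ of them, respectively, in addition to the anchor. For type 0, the two values exceed $s+1$ and $s$. \qed
\end{proof}

For $Z\subseteq G$, let $f(Z)$ be the number of members of type 1 or 2 whose anchors all lie in $Z$.

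\begin{lemma}\label{lem:count}
Suppose that the non-centers are partitioned into $\gamma$ cliques. Then $f(Z)\ge|Z|-\gamma$. If $Z$ contains a clique of size $\sigma\ge1$, then
\[
f(Z)\ge|Z|-\gamma+\binom{\sigma-1}{2}\ge|Z|-\gamma+\sigma-2.
\]
\end{lemma}

\begin{proof}
Count one member of type 1 for each center in $Z$. In each of the $\gamma$ cliques, count the edges of a path through its goods in $Z$. This gives at least $|Z|-\gamma$ members. The paths form a forest, so they miss at least $\binom\sigma2-(\sigma-1)$ edges of any clique of size $\sigma$. \qed
\end{proof}

\subsection{Small Number of Agents}

\begin{proposition}\label{prop:small}
We have $\alpha(9,1)\ge1/2$ and $\alpha(14,1)\ge2/5$.
\end{proposition}

\begin{proof}
Let $s\in\{2,5/2\}$, and merge until the non-centers form one clique. We prove by induction on $h\le2s$ that every set $Z$ with $f(Z)<\binom{h+1}2$ can be partitioned into $h$ acceptable sets, some possibly empty. For $Z=G$ and $h=2s=v(G)$, one of these sets satisfies the single agent.

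Put $z=|Z|$. Lemma~\ref{lem:count} gives $z\le\binom{h+1}2$, which settles $h=1$. For $h\ge2$, the induction hypothesis allows us to assume that
\begin{equation}\label{eq:star}
f(Z\setminus B)>f(Z)-h\quad\text{for every acceptable }B\subseteq Z.
\end{equation}
In particular, all degrees in $H[Z]$ are less than $h$.

We use the following \emph{pairing fact}: a graph with at most $2r$ vertices and all degrees less than $r$ splits into $r$ independent sets of size at most two. This is trivial for $r=1$. For $r\ge2$, pad the graph to $2r$ vertices; by Dirac's theorem its complement has a Hamilton cycle, and hence a perfect matching.

The pairing fact settles the case $z\le2h$, so assume that $z>2h$, and thus $h\in\{4,5\}$. All degrees in $H[Z]$ are now at most $h-2$. Indeed, a good $x$ of degree $h-1$ has two non-neighbors $y,y'\in Z$. Since $f(\{y,y'\})\ge1$, one of $\{x,y\}$ and $\{x,y'\}$ would violate \eqref{eq:star}.

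By Lemma~\ref{lem:obj}, only members counted by $f(Z)$ object to triples in $Z$. The triples to which one member objects pairwise share two goods. They therefore contain a common pair or lie in a common four-element set, so there are at most $z-2$ of them.

If $z=2h+1$, there is an acceptable triple, because $9\cdot7<\binom93$ and $14\cdot9<\binom{11}3$. The pairing fact splits the other goods into $h-1$ acceptable pairs.

For the remaining cases, let $Z$ contain $e$ edges and $q$ non-centers. Then
\begin{equation}\label{eq:eq}
\binom q2\le e\le f(Z)-z+q.
\end{equation}
If $h=4$ and $z=10$, this gives $e\le1$. There are at least $120-9\cdot8>\binom92$ acceptable triples, so two of them are disjoint by the Erd\H{o}s--Ko--Rado theorem. The other four goods form two acceptable pairs.

Finally, let $h=5$, so that $s=5/2$, and let $12\le z\le15$. Suppose that a member of type 1 objects to a triple. Its two small goods are together worth more than $3/2$, so each is worth more than $1/2$. Her other small goods total less than $1$, so at most one of them is worth more than $1/2$. Hence she objects to at most three triples.

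If $(z,q)=(12,4)$, then by \eqref{eq:eq} the graph $H[Z]$ consists of a $K_4$ and eight isolated centers. Among the $112$ triples with one good of the $K_4$ and two centers, at most $8\cdot 3$ are unacceptable. An acceptable one violates \eqref{eq:star}.

Otherwise, \eqref{eq:eq} gives $e\le5,4,3,1$ for $z=12,13,14,15$, respectively. Partition $Z$ uniformly at random into $z-10$ triples and $15-z$ pairs. The probability that one of these five sets is unacceptable is at most
\[
\frac{e(2z-15)}{\binom z2}+\frac{3(14-e)(z-10)}{\binom z3}.
\]
This expression increases with $e$ and is less than $0.93$, $0.88$, $0.80$, and $0.58$ in the four cases. So the required partition exists. \qed
\end{proof}

\subsection{Large Number of Agents}

\begin{proposition}\label{prop:large}
For $n\ge15$, we have $\alpha(n,1)\ge1/s(n)$.
\end{proposition}

\begin{proof}
Let $s=s(n)=t+\delta$. Here $t\ge3$ and $n=2t^2+3t+1-j\le2t^2+3t$. By adding members, we may assume that $j\le t+2$. Merge within $P$ and within $Q$, so that Lemma~\ref{lem:count} applies with $\gamma=2$, and let $m$ be the resulting number of goods. Suppose for contradiction that every acceptable set has $v$-value less than $1$.

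\medskip\noindent\emph{Case 1: $H$ has a clique $K$ of size $2t+1$.}
Assume without loss of generality that $|K\cap P|\le t$. Then $R=G\setminus K$ is nonempty, since every good has $v$-value less than $1$. Partition $R$ into as few independent sets $R_1,\dots,R_c$ of size at most two as possible. If $\sigma$ of them are singletons, these form a clique and $|R|=2c-\sigma$. Hence
\[
f(R)\ge2c-4\qquad\text{and}\qquad f(R)\ge c-1.
\]
The first inequality follows from Lemma~\ref{lem:count}. It implies the second for $c\ge3$. For $c=2$, the set $R$ is an edge or has at least three goods, so $f(R)\ge1$.

Let $x_i=v(R_i)$, where $1>x_1\ge\dots\ge x_c$, and put $x_2=0$ if $c=1$. For $g\in K$, let $d_g=1-v(g)>0$, and let $b_g$ be the number of edges from $g$ to $R$. Counting members gives
\begin{equation}\label{eq:budget}
f(R)+\sum_{g\in K}b_g\le n-\binom{2t+1}2=2t+1-j.
\end{equation}
If $x_i\ge d_g$, then $R_i\cup\{g\}$ is unacceptable. As it has at most $3\le t$ goods, it contains an edge, which must end at $g$. So for $r\in\{1,2\}$, the inequality $b_g<r$ implies $d_g>x_r$. Let $h_r$ be the number of $g\in K\cap P$ with $b_g\ge r$. Then
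\begin{equation}\label{eq:side}
v(R)\ge v(P\setminus K)=\delta+(t-|K\cap P|)+\sum_{g\in K\cap P}d_g>\delta+(t-h_r)x_r.
\end{equation}
For the last step, view the expression after $\delta$ as a sum of $t$ positive terms, each equal to $1$ or to some $d_g$. At least $t-h_r$ of them exceed $x_r$.

Suppose that $j=t+2$. Since $v(R)\le cx_1$, inequality \eqref{eq:side} gives $t-h_1\le c-1$. The left side of \eqref{eq:budget} is then at least $c-1+h_1\ge t$, while its right side is $t-1$.

Hence $j\le t+1$ and $\delta=1/(j+1)$. By \eqref{eq:budget}, at least $j+c-1$ goods of $K$ have $b_g=0$. Therefore
\[
cx_1\ge v(R)=2\delta-1+\sum_{g\in K}d_g>2\delta-1+(j+c-1)x_1.
\]
Since $1-2\delta=(j-1)\delta$, we get $(j-1)x_1<(j-1)\delta$, so $j\ge2$ and $x_1<\delta$. Now $v(R)<\delta+(c-1)x_2$, and \eqref{eq:side} gives $t-h_2\le c-2$. The left side of \eqref{eq:budget} is at least $2c-4+2h_2\ge2t$, a contradiction.

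\medskip\noindent\emph{Case 2: $H$ has no clique of size $2t+1$, and $m\le2ts$.}
We first check that $H$ is $2t$-colorable. If not, take a vertex-minimal induced subgraph that is not. All its degrees are at least $2t$, and by Brooks' theorem one of them is larger. Since it has at most $t(2t+3)$ edges, it has exactly $2t+2$ vertices. Its non-edges form a matching, and there are at least two of them because there is no clique of size $2t+1$. But then it is $2t$-colorable.

Let $V$ consist of the $\min\{m,2t^2\}$ goods of highest $v$-value, so that $v(V)\ge2t$. Among the proper colorings of $H[V]$ with $2t$ classes, empty classes being allowed, choose one that minimizes the \emph{excess} $\sum_X\max\{0,|X|-t\}$. If the excess is zero, then all classes are acceptable and one has $v$-value at least $1$. So some class has more than $t$ goods, and another has fewer than $t$.

We use the shifting argument from equitable coloring \cite{KK}. Write $X\to Y$ for distinct classes if some good of $X$ has no neighbor in $Y$. Let $\mathcal A$ consist of the classes from which a class of size less than $t$ can be reached by a possibly empty sequence of arrows. Let $\mathcal B$ consist of the other $b$ classes, and write $V_{\mathcal A},V_{\mathcal B}$ for the two unions.

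Every class of size more than $t$ lies in $\mathcal B$, since otherwise shifting goods along a path of arrows would reduce the excess. Thus $1\le b\le2t-1$ and $|V_{\mathcal B}|\ge bt+1$. Each good of $V_{\mathcal B}$ has a neighbor in each class of $\mathcal A$. Counting these edges and applying Lemma~\ref{lem:count} to $V_{\mathcal B}$, we get
\[
n\ge(2t-b+1)(bt+1)-2+f(V_{\mathcal A}).
\]
For $2\le b\le2t-1$, the right side is at least $4t^2-2t>2t^2+3t$, because the product is concave in $b$.

So $b=1$. The classes of $\mathcal A$ are nonempty; say $\sigma$ of them are singletons. These form a clique, since otherwise we could unite two of them and move a good from the oversized class to the vacated one. By Lemma~\ref{lem:count},
\[
f(V_{\mathcal A})\ge\bigl(2(2t-1)-\sigma\bigr)+\sigma-4=4t-6.
\]
Hence $n\ge2t^2+6t-8>2t^2+3t$, a contradiction.

\medskip\noindent\emph{Case 3: $m>2ts$.}
We have $j+2t\delta\ge4$: this is clear for $j\ge4$, and $j+6/(j+1)\ge4$ for $j\le3$. Since $n-m<3t+1-j-2t\delta$, it follows that $n-m\le3t-4$.

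Put $\ell=2t-1$, and let $q_1,q_2$ be the sizes of the two cliques of non-centers. By Lemma~\ref{lem:count}, a clique of size $\sigma$ satisfies $\binom{\sigma-1}2\le3t-2<\binom{2t-1}2$. Hence $q_1,q_2\le\ell$.

We partition $G$ into connected \emph{blocks} of at most $\ell$ goods. Start with the cliques of non-centers and with one block for each center. As long as possible, unite two blocks that are joined by an edge and have at most $\ell$ goods together. Let $x$ and $y$ be the numbers of edges between and inside the final blocks, respectively, and let $w$ be the number of members of type 0 or 1. Then $x+y+w\le n$. We claim that
\begin{equation}\label{eq:faults}
\ell x+w<2\ell^2.
\end{equation}

If $x=0$, this follows from $n\le2t^2+3t$. Otherwise two blocks have more than $\ell$ goods together, so spanning trees of the blocks have at least $\ell-1$ edges in total. These trees miss at least $q_i-2$ edges of the $i$th clique. Thus $y\ge\ell-1$ and $y\ge\ell-5+q_1+q_2$. Since $w\ge m-q_1-q_2$, we get $x\le n-m-\ell+5\le t+2$. Therefore, for $t\ge3$,
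\[
\ell x+w\le(\ell-1)x+n-y\le4t^2+3t-2<2(2t-1)^2.
\]

Pad each block to size $\ell$ with worthless dummy goods, and color the blocks by independent uniformly random bijections with $\{1,\dots,\ell\}$. A \emph{fault} is either a monochromatic edge or a pair consisting of a color class and a member of type 0 or 1 who objects to it.

An edge between blocks is monochromatic with probability $1/\ell$. Each color class consists of one independent uniform choice from every block. By Lemmas~\ref{lem:obj} and~\ref{lem:seq}, a given member of type 0 or 1 objects to a given class with probability at most $\ell^{-3}$. (With fewer than three blocks, the probability is zero.) By \eqref{eq:faults}, the expected number of faults is at most $x/\ell+w/\ell^2<2$. Fix a coloring with at most one fault and discard the dummy goods.

If there is a fault, we split its class into two acceptable sets. For an edge, split off one of its ends. For a member of type 1, split off her anchor. A member of type 0 values the class at more than $s+1>3$, so we can split it into two sets each worth at least $1$ to her, and she objects to neither. We have now partitioned $G$ into at most $2t$ acceptable sets. Since $v(G)\ge2t$, this is a contradiction. \qed
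\end{proof}

\section{Several Groups of Agents}\label{sec:several}

We now allow any number $k\ge2$ of groups. The arguments below are independent of Section~\ref{sec:two}.

\subsection{Characterization via List Coloring}

A graph is \emph{$k$-choosable} \cite{ERT} if, whenever each vertex is given a list of $k$ colors, the vertices can choose colors from their lists so that adjacent vertices choose different colors. The graph $K_{n_1,\dots,n_k}$ has the agents as its vertices, and two agents are adjacent if they belong to different groups. It is a standard observation that coloring this graph from lists amounts to dividing the colors among its vertex classes. We let goods play the role of colors.

\begin{theorem}\label{thm:char}
Let $k\ge2$ and $N=n_1+\dots+n_k$. If $K_{n_1,\dots,n_k}$ is not $k$-choosable, then $\alpha(n_1,\dots,n_k)=0$. If it is $k$-choosable, then
\[
\alpha(n_1,\dots,n_k)\ge\frac1{2N-k}.
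\]
\end{theorem}

\begin{proof}
Suppose that some lists of size $k$ admit no proper coloring. Let the goods be the colors, and let each agent value the goods on her list at $1$ and all others at $0$. Every maximin share is $1$. If an allocation gave all agents positive utility, then each agent could choose a color from her list that lies in her group's bundle. This would be a proper coloring.

Now suppose that the graph is $k$-choosable, and normalize with $s=2N-k$. Give every agent who has at least $k$ large goods a list of $k$ of them. These agents induce a $k$-choosable subgraph, so they can choose goods from their lists in such a way that no good is chosen in two groups. Allocate each chosen good to the group in which it was chosen. This satisfies all of these agents.

Let $h$ agents remain, and cap their utility for each good at $1$. Such an agent has $b\le k-1$ large goods, so at least $k-b$ of her parts contain only small goods. Her capped value for $G$ is therefore at least
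\[
b+(k-b)s\ge k-1+s=2N-1.
\]
At most $N-h$ goods have been allocated, so she values the others at least $N+h-1\ge2h-1$. By Lemma~\ref{lem:bag}, the $h$ agents can be satisfied by disjoint sets of these goods. We add each set to the bundle of the corresponding group. \qed
\end{proof}

Noel, Reed, and Wu \cite{NRW} proved Ohba's conjecture that every $k$-colorable graph with at most $2k+1$ vertices is $k$-choosable. Zhu and Zhu \cite{ZZ} showed that the only complete $k$-partite graphs with $2k+2$ vertices that are not $k$-choosable are two previously known ones for each even $k$, whose class sizes are listed below. Theorem~\ref{thm:char} therefore yields the following.

\begin{corollary}\label{cor:ohba}
If $N\le2k+1$, then $\alpha(n_1,\dots,n_k)\ge1/(2N-k)$. The same holds for $N=2k+2$, unless $k$ is even and either the sizes are $(4,2,\dots,2)$ up to order, or there are $k/2+1$ groups of size three and $k/2-1$ groups of size one. In these two cases the ratio is zero.
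\end{corollary}

For $k=2$, the exceptions are $(4,2)$ and $(3,3)$, the two minimal negative cases in \cite{Suk}. The next result shows that the bound in Theorem~\ref{thm:char} cannot in general be improved by more than a constant factor.

\begin{proposition}
For $k\ge2$ groups of two agents, $1/(3k)\le\alpha(2,\dots,2)\le1/k$.
\end{proposition}

\begin{proof}
For the upper bound, take disjoint sets $B$ and $B'$ of $k$ and $k-1$ goods. All agents value each good of $B$ at $1$. In each group, the first agent values each good of $B'$ at $0$ and the second values it at $k$. Their shares are $1$ and $k$. If all first agents get positive utility, then each group gets exactly one good of $B$. Some group gets no good of $B'$, and its second agent has utility $1$. The lower bound is given by Corollary~\ref{cor:ohba}. \qed
\end{proof}

\subsection{Approximation via Random Sampling}

Finally, consider one group of $n$ members together with $k-1$ single agents. We reserve a random set of goods for the single agents, an approach that Manurangsi and Suksompong \cite{MS} used for ordinal shares. To obtain the right dependence on $k$, we combine it with random changes to a maximum matching.

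\begin{lemma}\label{lem:sample}
Let $0<p\le1$, and suppose that each of $h$ agents values her small goods in a set $Z$ at least $8h/p$ in total. Sample each good of $Z$ independently with probability $p$. With probability at least $3/4$, the agents can be satisfied by disjoint subsets of the sample.
\end{lemma}

\begin{proof}
An agent's value for her sampled small goods has mean $\lambda\ge8h$ and variance at most $\lambda$. By Chebyshev's inequality, it is less than $2h$ with probability at most $\lambda/(3\lambda/4)^2<1/(4h)$. Apply the union bound and Lemma~\ref{lem:bag}, with each agent counting only her small goods. \qed
\end{proof}

\begin{theorem}\label{thm:singles}
There is an absolute constant $c>0$ such that, for every $n\ge1$ and every number $k\ge2$ of groups,
\[
c\cdot\min\left\{1,\frac{k^2}{\sqrt n}\right\}\le\alpha(n,1,\dots,1)\le\min\left\{1,\frac{k^2}{\sqrt n}\right\}.
\]
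\end{theorem}

\begin{proof}
For the upper bound we may assume that $\sqrt n\ge k^2$. Let $s=\lfloor2\sqrt n/k^2\rfloor\ge\sqrt n/k^2$, and take disjoint sets $B$ and $D$ of $k$ and $ks$ goods. All utilities for single goods are $0$ or $1$. One single agent values the goods of $D$ and has share $s$. The other $k-2$ single agents value the goods of $B$ and have share $1$. For each set consisting of $k-2$ goods of $B$ and two goods of $D$, there is a member who values exactly these goods and has share $1$. This uses $\binom k2\binom{ks}2\le k^4s^2/4\le n$ members.

To exceed a $1/s$ fraction of their shares, the single agents need at least $k-2$ goods of $B$ and two goods of $D$. Some member then gets utility zero.

For the lower bound, normalize with a value $s\ge80$ to be chosen later. Take a maximum matching between single agents and goods that are large for them. Let $M$ be the set of matched goods, and let $r=k-1-|M|$ be the number of unmatched single agents. Every agent has at least $r+1$ parts disjoint from $M$. If $r=0$, we are done by giving $G\setminus M$ to the members. So let $r\ge1$. By maximality, an unmatched single agent has no large good outside $M$.

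We construct a random set $X\subseteq G$ with two properties, where $C$ is an absolute constant:
\begin{enumerate}
\item[(i)] with probability at least $1/2$, all single agents can be satisfied by disjoint subsets of $X$;
\item[(ii)] $\Pr[T\subseteq X]\le C/(k^4s^2)$ for every set $T$ of $k$ goods.
\end{enumerate}
Let $p=8/s$. When checking (ii), we write $\tau=|T\setminus M|$, so that
\[
|M\setminus T|=\tau-r-1\ge0.
\]
All implied constants below are absolute, and we repeatedly use that $x^42^{-x}$ is bounded for $x\ge0$. Call a matched agent \emph{flexible} if each of her parts that is disjoint from $M$ contains a large good. There are three cases.

\medskip\noindent\emph{Case 1: $k\le5(r+1)$.}
Let $X$ consist of $M$ and a sample of $G\setminus M$ taken with probability $p$. Each unmatched agent values her small goods outside $M$ at least $(r+1)s\ge8r/p$, so Lemma~\ref{lem:sample} gives (i). Moreover,
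\[
\Pr[T\subseteq X]\le p^{r+1}\le p^2\,2^{1-r}=O(k^{-4}s^{-2}).
\]

In the other two cases $k>5(r+1)$, and hence $|M|>4k/5>8$.

\medskip\noindent\emph{Case 2: $k>5(r+1)$, and at most half of the matched agents are flexible.}
Choose four of the non-flexible matched agents uniformly at random, and let $F$ be the set of their matched goods. Independently for each good outside $M$, place it in $Y_1$ with probability $p$, in $Y_2$ with probability $4p$, and in neither set otherwise. Put $X=(M\setminus F)\cup Y_1\cup Y_2$.

Each chosen agent has small goods outside $M$ of total value at least $s=8\cdot4/(4p)$. We apply Lemma~\ref{lem:sample} to the unmatched agents with $Y_1$ and to the chosen agents with $Y_2$. The other single agents keep their matched goods. This gives (i).

The event $T\subseteq X$ requires both $F\subseteq M\setminus T$ and $T\setminus M\subseteq Y_1\cup Y_2$. Since $\tau\ge2$ and $5p\le1/2$,
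\[
\Pr[T\subseteq X]\le\left(\frac{2\tau}{|M|}\right)^4(5p)^{\tau}\le\left(\frac{2\tau}{|M|}\right)^4(5p)^2\,2^{2-\tau}=O(k^{-4}s^{-2}).
\]

\medskip\noindent\emph{Case 3: $k>5(r+1)$, and more than half of the matched agents are flexible.}
A flexible agent has at least two large goods outside $M$. Her matched good is therefore small for every unmatched agent, as otherwise the matching could be enlarged. It follows that each unmatched agent has fewer than $k/2$ large goods, and so her small goods are worth at least $ks/2$ in total.

Choose two flexible agents uniformly at random, and let $F$ be the set of their matched goods. Rematch them to distinct large goods outside $M$, which form a set $F'$. Since $|M\cup F'|\le k$, each unmatched agent values her small goods outside $M\cup F'$ at least $ks/2-k\ge ks/4$. Let $Y$ be a sample of $G\setminus(M\cup F')$ taken with probability $q=32r/(ks)\le1/2$, and put $X=(M\setminus F)\cup F'\cup Y$. Since $8r/q=ks/4$, Lemma~\ref{lem:sample} gives (i).

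The event $T\subseteq X$ requires $F\subseteq M\setminus T$, which is possible only if $\tau\ge r+3\ge4$. Given $F$ and $F'$, it also requires at least $\tau-2$ specified goods to lie in $Y$. Using $r\le\tau$, we obtain
\[
\Pr[T\subseteq X]\le\left(\frac{2\tau}{|M|}\right)^2q^{\tau-2}\le\left(\frac{2\tau}{|M|}\right)^2\left(\frac{32\tau}{ks}\right)^22^{4-\tau}=O(k^{-4}s^{-2}).
\]

This completes the construction of $X$. We give $G\setminus X$ to the members. Fix a member with utility function $u$. Independently of $X$, form a set $T$ by drawing one good from each of her $k$ parts, where $g$ is drawn with probability $u(g)/s$. For fixed $X$, the probability that $T\not\subseteq X$ is at most $u(G\setminus X)/s$. Thus, whenever $X$ leaves her unsatisfied, we have $T\subseteq X$ with conditional probability at least $1/2$. By (ii), she is unsatisfied with probability at most $2C/(k^4s^2)$.

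Now take $s=\max\{80,\,3\sqrt{Cn}/k^2\}$. The probability that some member is unsatisfied is at most $2/9$. By (i), all agents can therefore be satisfied with positive probability. Hence $\alpha(n,1,\dots,1)\ge1/s$. \qed
\end{proof}

\section{Conclusion and Future Work}

For additive utilities and any number of groups, a positive fraction of the maximin share can be guaranteed exactly when the associated complete multipartite graph is $k$-choosable. We have determined the order of the best fraction for couples and for one group together with single agents.

For two groups, the only ratios that remain undetermined are $\alpha(n,1)$ for $n=10,11,12,13$. They are at least $2/5$, and at most $1/2$, $1/2$, $4/9$, and $3/7$, respectively. For several groups, it would be interesting to know whether the ratio for $k$ couples is exactly $1/k$ for every $k$, and to find the order of the ratio for all group sizes for which it is positive. We have considered only existence, so computing allocations with these guarantees efficiently is another natural direction.

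\end{document}
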